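# Strongly Adaptive Bandit Learning over Partial Intervals: A Black-Box Reduction and Its Exact Price

Claude

*Autonomous unpublished manuscript*

**Abstract** With full information, meta-algorithms turn a learner with small static regret into one with small regret on every interval. With bandit feedback, this is impossible for all interval lengths at once, so a range $[\tau_1,\tau_2]$ of lengths must be chosen in advance. We determine what this prior information makes possible. We give a meta-algorithm for every online problem in which the learner observes its own loss and the environment is oblivious. It plays one decision per round, updates at most one instance of a black-box, and has guarantees independent of the horizon. For black-boxes with static regret $\sqrt{CN}$ over $N$ rounds, in a second-moment sense, a single inequality characterizes the attainable regret bounds on $[\tau_1,\tau_2]$ up to universal constants. The meta-algorithm attains every bound that satisfies it, and on one explicit problem no algorithm does better. In particular, the worst-case optimal regret on intervals of length $\tau\ge C$ is $\Theta(\sqrt{C\tau\ln(e\tau/C)})$. For every slower polynomial rate, the logarithm disappears. As an application, we obtain a polynomial-time algorithm for bandit convex optimization with regret $\widetilde O(d^{3.5}\sqrt\tau)$ on every interval of length $\tau$.

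**Keywords** online learning, strongly adaptive regret, bandit feedback, black-box reduction, lower bound

## 1 Introduction

An online problem consists of a decision set $\mathcal X$, a class $\mathcal F$ of losses $f:\mathcal X\to[0,1]$, and a feedback rule. In round $t$, the learner plays $x_t$ and pays $f_t(x_t)$. Static regret compares its total loss with that of one fixed decision, which says little when good decisions change over time. Strongly adaptive regret [1] makes the comparison on each interval. For a randomized learner and losses fixed in advance, it is

$$\mathrm{SAR}(T,\tau)=\sup_{f_1,\dots,f_T\in\mathcal F}\ \max_{I\subseteq[T],\,|I|=\tau}\ \sup_{x\in\mathcal X}\ \mathbb E\sum_{t\in I}\big(f_t(x_t)-f_t(x)\big),$$

where $I$ ranges over intervals.

With full information, this quantity is controlled by meta-algorithms that combine instances of a black-box [1, 2]. Wan, Tu and Zhang [3] proposed to restrict attention to lengths in a given range $[\tau_1,\tau_2]$. For expert advice and online convex optimization, they replaced the overhead $\sqrt{\log T}$ by $\sqrt{\log(2\tau_2/\tau_1)}$, up to doubly logarithmic terms, and made the cost of a round independent of $T$.

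One of their motivating applications is recommendation, where a learner usually sees only the outcome of its own decision. Under such bandit feedback their prior information is indispensable, because no algorithm is strongly adaptive at all lengths [1]. Their method, however, evaluates every instance in every round. A bandit learner can evaluate or train an instance only by following it and paying its loss. We therefore ask whether a general meta-algorithm still exists, and what it must cost.

Our meta-algorithm has two parts:

- A random set of intervals. New learners are launched with random budgets, and each runs for as long as its budget and its gains over a main instance allow.
- A weighting method that lets these learners retain their gains when the environment turns against them.

It leads to the following results.

- For static regret $\sqrt{CN}$, we characterize the functions of $\tau$ that can be guaranteed as bounds on $\mathrm{SAR}(T,\tau)$, up to universal constants (Corollary 2 and Theorem 2). The lower bound holds for all algorithms, including those that are not reductions.
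- Let $Q=\tau_1^3/(C^2\tau_2)$. The smallest $\kappa$ for which $\mathrm{SAR}(T,\tau)\le\kappa\sqrt{C\tau}$ can be guaranteed on $[\tau_1,\tau_2]$ has order $(\tau_2/\tau_1)^{1/4}\sqrt{\ln(eQ)}$ if $Q\ge1$, and $(\tau_2/C)^{1/6}$ otherwise (Corollary 3).
- For static regret of order $N^\alpha$ with $1/2<\alpha<1$, the same order is attainable on all intervals of a given length, with no logarithmic loss (Corollary 1).

## 2 Related Work

Adaptive regret was introduced by Hazan and Seshadhri [4] and strengthened by Daniely et al. [1]. The latter also proved that bandit algorithms cannot achieve $\tau^{1-\epsilon}\,\mathrm{polylog}(T)$ at all lengths. Our lower bound applies their argument, which hides a good decision in an unexplored interval, at many scales at once. A second query per round avoids the impossibility [5, 6].

With one query and a known length, interval bounds have been obtained for particular problems. Exp3.S [7] and Exp4.S [8] cover finitely many arms or policies. For bandit convex optimization, Liu et al. [9] obtained the rate $\tau^{3/4}$ in polynomial time, and the rate $\sqrt\tau$ by a method that does not run in polynomial time. Corral [10] combines general bandit algorithms, but it requires a stability property and has an overhead polynomial in their number. Table 1 compares the bounds.

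**Table 1** Regret on intervals of a known length $\tau$.

| Reference | Feedback | Problem | Regret |
|---|---|---|---|
| [3] | full | experts, convex losses | $O(\sqrt\tau)$ up to $\log\log\tau$ terms |
| [7, 8] | bandit | $K$ arms | $O(\sqrt{K\tau\log(K\tau)})$ |
| [9] | bandit | convex, polynomial time | $\widetilde O(\sqrt d\,\tau^{3/4})$ |
| [9] | bandit | convex, unrestricted time | $\widetilde O(d^{2.5}\sqrt\tau)$ |
| This work | bandit | convex, polynomial time | $\widetilde O(d^{3.5}\sqrt\tau)$ |
| This work | bandit | any, with static regret $\sqrt{CN}$ | $\Theta(\sqrt{C\tau\ln(e\tau/C)})$ in the worst case |

Several of our ingredients have predecessors. Random launches at many scales, in which a new run interrupts an older one, are used for non-stationary stochastic problems [11–13]. The closest reduction is that of Wei and Luo [12], which requires optimistic estimates from the black-box and bounds dynamic regret. In adversarial multi-armed bandits, Qian and Wei [14] pay for exploration with negative regret. Zhang [15] uses interval subroutines alongside a main learner to obtain near-optimal switching regret without knowing the number of switches. These guarantees concern the whole horizon and do not bound the regret on an individual interval.

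Our weights follow online gradient descent [16], used in the spirit of pathwise maximal inequalities [17]. The main new steps are the rule by which budgets determine lifetimes and its analysis backward in time.

## 3 Main Results

We present the algorithm, then its regret bounds, and then the matching lower bound.

### 3.1 Algorithms

An instance $\mathcal B_N$ is a copy of the black-box with horizon $N$ and an independent random seed. It always holds a pending decision. To *feed* it is to play that decision and give it the feedback, after which it computes its next decision. A pending decision may also be played without feeding the instance.

The static regret of the black-box is described by

$$R(N)=(C^{p-1}N)^{1/p},\qquad p\in(1,2],\quad C\ge1.$$

The main case is $p=2$, where $R(N)=\sqrt{CN}$. We will use

$$R(N)\ge\sqrt N,\qquad \sum_{i=0}^kR(2^i)\le3.5R(2^k).\tag{1}$$

Let $\Delta_j=2^{-(p-1)j}$. The prior information enters through an integer $J\ge0$ and numbers $H_j$ satisfying

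$$C2^J\le H_0\le\dots\le H_J,\qquad \sum_{j=0}^J\frac{C2^j\Delta_j}{H_j}\le\Delta_J.\tag{2}$$

Informally, it costs $C2^j$ to search for an advantage of $\Delta_j$ per round, and we search once in $H_j/\Delta_j$ rounds. The sum in (2) is then the cost of searching per round. Set

$$r=C2^J,\qquad n=\lceil C2^{pJ}\rceil,\qquad A=\Big(\frac{2^{13}p}{p-1}\Big)^{1/(p-1)}\ge2^{14}.$$

**The Set of Intervals.** Time is divided into epochs, each with a main instance $\mathcal B_n$ called the *incumbent*. In every round we independently draw a budget

$$b_t=2AC2^j\quad\text{with probability }\Delta_j/H_j,\qquad j=0,\dots,J,\tag{3}$$

and $b_t=0$ otherwise. By (2), these probabilities sum to at most one, and $\mathbb Eb_t\le2A\Delta_J$.

A positive budget creates a *challenger* whose *account* is initially $b_t$. Challengers are kept on a stack, and only the top one acts. The *age* $a$ of a challenger is the number of times it has acted. Its next action belongs to *phase* $k=\lfloor\log_2(a+1)\rfloor$. Phase $k$ uses a fresh instance $\mathcal B_{2^k}$, and each action in it requires an account of at least $3R(2^k)$.

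**The Weighting Method.** The acting challenger has a weight $w_t\in[1,2]$ and is followed with probability $w_t/3$. Its account receives an unbiased estimate of the resulting gain over the incumbent. The variable $V$ is the sum of all accounts opened in the epoch, including those of removed challengers. Once $V$ is large enough to pay for a new incumbent, we restart.

**Algorithm 1** Bandit Learning over Partial Intervals

An epoch begins with a fresh incumbent, an empty stack, and $V=0$. In round $t$:

1. Draw $b_t$. If $b_t>0$, push a challenger with account $b_t$ and age $0$.
2. While the stack is nonempty and its top challenger has an account below $3R(2^k)$, where $k$ is the phase of its next action, remove that challenger.
3. Let $y_t$ be the pending decision of the incumbent. If the stack is empty, set $z_t=y_t$ and $w_t=0$. Otherwise the top challenger acts. If this starts its phase $k$, give it a fresh $\mathcal B_{2^k}$ and weight $1$. Let $z_t$ be its pending decision and $w_t$ its weight.
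4. Draw a label $\sigma_t$ uniformly from $\{1,2,3\}$.
   - If $\sigma_t=1$, play $y_t$, feed the incumbent, and set $\xi_t=f_t(y_t)$.
   - If $\sigma_t=2$, play $z_t$, feed the acting challenger if there is one, and set $\xi_t=-f_t(z_t)$.
   - If $\sigma_t=3$, play $z_t$ with probability $\max(w_t-1,0)$ and $y_t$ otherwise. Set $\xi_t=0$.
5. If a challenger acted, add $w_t\xi_t$ to its account and increase its age by one. Replace its weight by the projection of $w_t+2^{-k/2}\xi_t$ onto $[1,2]$.
6. Add $b_t+w_t\xi_t$ to $V$. End the epoch if $V\ge6r$ (an *alarm*) or if the epoch has lasted $n$ rounds.

**Remark.** Each round updates at most one instance and initializes at most two. At most $n+1$ instances are stored. The horizon $T$ is never used.

### 3.2 General Regret Bounds

**Assumption 1.** The losses $f_t\in\mathcal F$ take values in $[0,1]$ and are fixed in advance. The feedback is determined by $(f_t,x_t)$ and includes $f_t(x_t)$.

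**Assumption 2.** For every $N$, every fixed sequence $f_1,\dots,f_m\in\mathcal F$ with $m\le N$, and every $x\in\mathcal X$, the decisions of $\mathcal B_N$ satisfy

$$\mathbb E Z^p\le R(N)^p,\qquad\text{where } Z=\max_{0\le m'\le m}\sum_{t=1}^{m'}\big(f_t(x_t)-f_t(x)\big).$$

Assumption 2 concerns only regret measured from the first round of an instance. It follows from the usual high-probability static bounds, as the proof of Corollary 4 shows. No convexity is required.

**Theorem 1. (General Regret Bound)** Suppose that (2) and Assumption 1 hold, and that Assumption 2 holds for $N\le n$. For every interval $I$, every $x\in\mathcal X$ and every $j\in\{0,\dots,J\}$, Algorithm 1 satisfies

$$\mathbb E\sum_{t\in I}\big(f_t(x_t)-f_t(x)\big)\le7A\,\big(H_j+\Delta_j|I|\big).$$

When $p<2$ and the $H_j$ are equal, the sum in (2) is geometric. This gives the following result.

**Corollary 1.** Under Assumptions 1 and 2 with $p<2$, let $\tau\ge C$ be given. Algorithm 1 can be tuned to have expected regret $O(R(\tau))$ on every interval of length at most $\tau$. The constant depends only on $p$.

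For $p=2$, consider any target $\rho:\{\tau_1,\dots,\tau_2\}\to(0,\infty)$, and define

$$\varepsilon=\min_\tau\frac{\rho(\tau)}\tau,\qquad H_j=\min\{\rho(\tau):\rho(\tau)\le2^{-j}\tau\},\qquad \Lambda(\rho)=\frac C\varepsilon\sum_{j\ge0}\frac1{H_j},\tag{4}$$

with $\min\emptyset=\infty$. If $\varepsilon>1$, then $\Lambda(\rho)=0$ and every algorithm meets the target.

**Corollary 2.** Under Assumptions 1 and 2 with $p=2$, suppose that $\Lambda(\rho)\le1$. Then Algorithm 1 can be tuned so that $\mathrm{SAR}(T,\tau)\le21A\rho(\tau)$ for all $\tau\in[\tau_1,\tau_2]$ and all $T\ge\tau$.

### 3.3 Optimality and Consequences

The condition $\Lambda(\rho)\le1$ is also necessary.

**Theorem 2. (Lower Bound)** There are universal constants $c_0,c_1$ such that, for every $C\ge c_0$, some problem has both of the following properties.

1. It admits a black-box satisfying Assumptions 1 and 2 with $R(N)=\sqrt{CN}$.
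2. For all $\tau_1\le\tau_2$, all $T\ge2\tau_2$ and all $\rho$, if any algorithm has $\mathrm{SAR}(T,\tau)\le\rho(\tau)/c_1$ throughout $[\tau_1,\tau_2]$, then $\Lambda(\rho)\le1$.

Let $\kappa^*$ be the infimum of those $\kappa$ for which every problem with property 1 admits an algorithm with $\mathrm{SAR}(T,\tau)\le\kappa\sqrt{C\tau}$ throughout $[\tau_1,\tau_2]$. We write $\asymp$ for equality up to universal constant factors.

**Corollary 3.** Let $c_0\le C\le\tau_2\le T/2$ and $Q=\tau_1^3/(C^2\tau_2)$. Then

$$\kappa^*\asymp\begin{cases}(\tau_2/\tau_1)^{1/4}\sqrt{\ln(eQ)},&Q\ge1,\\[2pt](\tau_2/C)^{1/6},&Q\le1.\end{cases}$$

**Remark.** For $\tau_1=\tau_2=\tau$, the price is $\sqrt{\ln(e\tau/C)}$. Thus the independence from $T$ obtained in [3] survives bandit feedback, but a logarithm of the interval length is unavoidable in general. The bound is a worst case over problems, and particular problems may be easier.

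**Corollary 4.** Let $\mathcal X\subset\mathbb R^d$ be a convex body, and let $\mathcal F$ consist of the convex functions from $\mathcal X$ to $[0,1]$. Given $\tau$, Algorithm 1 with the black-box of Fokkema et al. [18] has expected regret at most $d^{3.5}\sqrt\tau\,\mathrm{polylog}(d\tau)$ on every interval of length at most $\tau$. It uses one function value per round and, like that black-box, runs in polynomial time.

## 4 Theoretical Analysis

We draw all budgets, labels and seeds independently in advance. The challenger born in round $u$ uses the seed $\omega_{u,k}$ in phase $k$, and we write $\omega_u=(\omega_{u,k})_k$.

An action changes an account by at most $2\le2R(2^k)$. Step 2 therefore ensures the following invariant.

**(★)** Every account is nonnegative. Once a challenger has started phase $k$, its account stays at least $R(2^k)$.

### 4.1 Proof of Theorem 1

Fix $I=[q,s]$, $x$ and $j$. Let $\zeta$ be the last round of $I$ that lies in the epoch containing $q$. Define

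$$\mu_t=\mathbb I_{[\sigma_t=1]}f_t(y_t)-\mathbb I_{[\sigma_t=2]}f_t(x)\in[-1,1].$$

Let $\mathbb E_t$ denote expectation given the run just before $\sigma_t$ is drawn. Then

$$\mathbb E_tf_t(x_t)=f_t(y_t)-\mathbb E_t[w_t\xi_t],\qquad 3\,\mathbb E_t\mu_t=f_t(y_t)-f_t(x).\tag{5}$$

Let $S$ be the number of alarms in $I$. The variable $V$ is always nonnegative, is below $6r$ before round $q$, and is at least $6r$ at each alarm. Hence $\sum_{t\in I}(b_t+w_t\xi_t)\ge6rS-6r$, which gives

$$-\mathbb E\sum_{t\in I}w_t\xi_t\le2A\Delta_J|I|+6r-6r\,\mathbb ES.\tag{6}$$

At most $S+1+|I|/n$ epochs start in $(q,s]$. Condition on one starting in a given round, and on the labels. Its incumbent is then fed a prefix of a fixed sequence. By Assumption 2, its expected regret over the rounds of $I$ in which it is fed is at most $R(n)\le2r$. Each round has label 1 with conditional probability $1/3$, and the event $\{t>\zeta\}$ is determined before round $t$. Therefore

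$$\mathbb E\sum_{t=\zeta+1}^s\big(f_t(y_t)-f_t(x)\big)\le6r\,(\mathbb ES+1+|I|/n).\tag{7}$$

When (5)–(7) are combined, the terms in $S$ cancel. Since $r/n\le\Delta_J$,

$$\mathbb E\sum_{t\in I}\big(f_t(x_t)-f_t(x)\big)\le3\,\mathbb E\sum_{t=q}^\zeta\mu_t+12r+(2A+6)\Delta_J|I|.\tag{8}$$

It remains to handle the first epoch, whose incumbent has no guarantee on $I$. Consider the *extended run*, in which this epoch ignores alarms and continues until round $s'$, the earlier of $s$ and the epoch's $n$-th round. It agrees with the actual run through round $\zeta$.

From now on, condition on the run before round $q$, on all labels, and on the seed of this incumbent. In the extended run, $\mu_q,\dots,\mu_{s'}$ are then fixed numbers. The pairs $(b_u,\omega_u)$ with $u\ge q$ remain independent and keep their laws. Put

$$D=(A+400)r+16H_j+2\Delta_j|I|.$$

**Lemma 1.** Let $W\subseteq[q,s']$ be an interval with $\sum_{t\in W}\mu_t\ge D$. Let $\mathcal E_W$ be the event that, in the extended run, the accounts of the challengers born in $W$ total at least $6r$ at the end of some round of $W$. Then $\mathcal E_W$ depends only on $(b_u,\omega_u)_{u\in W}$, and $\Pr(\mathcal E_W)\ge1/2$.

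Cut $[q,s']$ into consecutive intervals, closing each as soon as its sum of $\mu_t$ reaches $D$. The last interval may be incomplete. Within each interval, all prefix sums are below $D+1$.

By (★), the event $\mathcal E_W$ forces the actual epoch to end by the last round of $W$. These events are independent for disjoint intervals. Thus $\zeta$ lies in the $i$-th interval or later with probability at most $2^{1-i}$, and

$$\mathbb E\sum_{t=q}^\zeta\mu_t\le2(D+1).$$

Since $1\le r\le H_j$ and $\Delta_J\le\Delta_j$, the right side of (8) is at most $(6A+2514)H_j+(2A+18)\Delta_j|I|$. The theorem follows from $A\ge2^{14}$. ∎

### 4.2 Proof of Lemma 1

Write $W=[q',e]$. In the extended run, a challenger is unaffected by older ones. We can therefore construct the challengers in reverse order of birth.

Let $U_u$ be the set of rounds in $[u,e]$ in which no challenger born in $[u,e]$ acts. Put $U_{e+1}=\emptyset$ and $F_u=\{u\}\cup U_{u+1}$. A challenger born at $u$ acts on an initial segment of $F_u$, and deleting that segment gives $U_u$. If $b_u=0$, then $U_u=F_u$. This proves the claim about the dependence of $\mathcal E_W$. It also gives two facts.

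- **(a)** The set $F_u$ is determined by $(b_t,\omega_t)_{u<t\le e}$.
- **(b)** If $u\in U_{q'}$, then $U_{q'}\cap[u,e]=F_u$, because only initial segments are ever deleted.

Consider the elements of $F_u$ with ranks $2^k,\dots,2^{k+1}-1$. Feed those with label 2 to $\mathcal B_{2^k}$ with seed $\omega_{u,k}$, whether or not the challenger lives that long. Let $Z_{u,k}\ge0$ be the largest prefix regret of this run against $x$, and put

$$Y_{u,k}=2Z_{u,k}+1.5R(2^k).$$

By (a) and Assumption 2, conditionally on all variables other than $\omega_{u,k}$,

$$\|Y_{u,k}\|_p\le3.5R(2^k).\tag{9}$$

We need three lemmas. The first shows that a challenger retains the largest advantage it has seen.

**Lemma 2.** Let $M_a$ be the sum of $\mu_t$ over the first $a$ elements of $F_u$. After $a<2^{k+1}$ actions, the account of the challenger born at $u$ is at least

$$b_u+M_a+\max_{0\le a'\le a}M_{a'}-\sum_{i=0}^kY_{u,i}.$$

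Next we assign a sufficient budget to each possible birth time. For any set $U\subseteq W$, define $\beta_t\ge AC$ and $\nu_t\in(0,1]$, from the last element of $U$ to the first, by

$$\beta_t+\mu_t-\nu_t=\beta_{t^+},\qquad \nu_t=(AC/\beta_t)^{p-1}.\tag{10}$$

Here $t^+$ is the next element of $U$, and $\beta_{t^+}=Ar$ for the last element. The solution exists and is unique, because $\beta-(AC/\beta)^{p-1}$ increases continuously from $AC-1$ to infinity on $[AC,\infty)$, while $\beta_{t^+}-\mu_t\ge AC-1$.

For $u\in U$, let $m_u=|U\cap[u,e]|$. Let $\phi_{u,a}$ be $\beta_u$ plus the sum of $\mu_t$ over the first $a$ elements of $U\cap[u,e]$, and set

$$\theta_u=C^{p-1}\sum_{a=0}^{m_u-1}\phi_{u,a}^{-p}.$$

**Lemma 3.** All $\phi_{u,a}$ are positive, and $\phi_{u,m_u}\ge Ar$. Moreover,

$$\sum_{t\in U}\mu_t\le Ar+2\sum_{u\in U:\ \theta_u\le2^{-12}}\nu_u.$$

The values $\beta_u,\nu_u,\theta_u$ depend on $U$ only through $U\cap[u,e]$. For every $u\in W$, we now compute them from the set $F_u$. By (b), for $u\in U_{q'}$ they agree with the values computed from $U_{q'}$.

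Say that $u$ *succeeds* if a challenger is born at $u$, acts in every round of $F_u$, and finishes with an account of at least $6r$.

**Lemma 4.** Condition on $(b_t,\omega_t)_{u<t\le e}$ and on $b_u$. If $\theta_u\le2^{-12}$ and $b_u\ge2\beta_u$, then $u$ succeeds with probability at least $1/2$.

We bound the sum of $\mu_t$ separately on $U_{q'}$ and on the rest of $W$.

*Rounds in $U_{q'}$.* Let $g_u=\nu_u$ if $\theta_u\le2^{-12}$ and $\nu_u\ge\Delta_j$, and let $g_u=0$ otherwise. Put $G=\sum_{u\in W}g_u$. Lemma 3 gives

$$\sum_{t\in U_{q'}}\mu_t\le Ar+2G+2\Delta_j|I|.\tag{11}$$

Suppose that $g_u>0$, so that $AC\le\beta_u\le AC2^j$. Take the least $i\ge0$ with $\beta_u\le AC2^i$. Then $i\le j$ and $\Delta_i\ge\nu_u/2$. By (3), we have $b_u\ge2\beta_u$ with probability at least $\Delta_i/H_i\ge g_u/(2H_j)$.

Reveal the pairs $(b_u,\omega_u)$ in the order $u=e,e-1,\dots,q'$. By (a), $g_u$ is known before the pair at $u$ is revealed. By Lemma 4, the conditional probability that $u$ does not succeed is at most $1-g_u/(4H_j)\le\exp(-g_u/(4H_j))$. Iterating gives

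$$\mathbb E\big[\mathbb I_{[\text{no }u\text{ succeeds}]}\exp(G/(4H_j))\big]\le1.$$

A success implies $\mathcal E_W$, by (★). Hence

$$\Pr(\mathcal E_W^c\text{ and }G\ge8H_j)\le\exp(-2)<1/4.\tag{12}$$

*Rounds in $W\setminus U_{q'}$.* Consider the phases that challengers born in $W$ start during $W$. Call such a phase *counted* if the accounts of these challengers total less than $8r$ when it starts. Applying (★) and (1) at the start of the last counted phase shows that

$$\sum_{\text{counted }(u,k)}R(2^k)\le3.5\cdot8r=28r.$$

Whether $(u,k)$ is counted does not depend on $\omega_{u,k}$. By (9), the sum $Y$ of $Y_{u,k}$ over the counted phases therefore has $\mathbb EY\le98r$, and

$$\Pr(Y\ge392r)\le1/4.\tag{13}$$

On $\mathcal E_W^c$, the total is below $6r+2\le8r$ whenever a phase starts, so every phase is counted. Apply Lemma 2 to each challenger, dropping the nonnegative terms $b_u$ and $\max_{a'}M_{a'}$. Summing gives

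$$\sum_{t\in W\setminus U_{q'}}\mu_t\le6r+Y\qquad\text{on }\mathcal E_W^c.\tag{14}$$

If $\mathcal E_W^c$ held together with $G<8H_j$ and $Y<392r$, then (11) and (14) would give $\sum_{t\in W}\mu_t<D$, contrary to the hypothesis. Thus (12) and (13) imply $\Pr(\mathcal E_W^c)\le1/2$. ∎

### 4.3 Proof of Lemmas 2, 3 and 4

**Lemma 2.** In phase $i$, let $\eta=2^{-i/2}$. For any $w^*\in[1,2]$, an update from $w$ to $w'$ satisfies

$$(w^*-w)\xi\le\frac{(w-w^*)^2-(w'-w^*)^2}{2\eta}+\frac\eta2.$$

Take $w^*=2$ for the first $a'$ actions and $w^*=1$ afterwards. Each phase contains at most two stretches with constant $w^*$, so its terms sum to at most $1/\eta+\eta2^i/2\le1.5R(2^i)$.

Let $\Xi_a$ be the sum of $\xi_t$ over the first $a$ actions. The account is then at least $b_u+\Xi_a+\Xi_{a'}-1.5\sum_{i\le k}R(2^i)$. Finally, $\mu_t-\xi_t=\mathbb I_{[\sigma_t=2]}(f_t(z_t)-f_t(x))$. Hence both $M_a-\Xi_a$ and $M_{a'}-\Xi_{a'}$ are at most $\sum_{i\le k}Z_{u,i}$. ∎

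**Lemma 3.** Let $t$ be the $(a+1)$-th element of $U\cap[u,e]$. Summing (10) gives

$$\phi_{u,a}=\beta_t+\sum_{t'\in U\cap[u,t)}\nu_{t'}>0,\qquad \phi_{u,m_u}=Ar+\sum_{t'\in U\cap[u,e]}\nu_{t'}.$$

It also gives $\sum_{t\in U}\mu_t\le Ar+\sum_{t\in U}\nu_t$. For fixed $t\in U$, separate the term $u=t$ and compare the other terms with an integral:

$$\sum_{u\in U,\,u\le t}\nu_u\Big(\beta_t+\sum_{t'\in U\cap[u,t)}\nu_{t'}\Big)^{-p}\le\nu_t\beta_t^{-p}+\int_{\beta_t}^\infty z^{-p}\,dz\le\frac p{p-1}\beta_t^{1-p}.$$

Multiply by $C^{p-1}$ and sum over $t$. By the choice of $A$,

$$\sum_{u\in U}\nu_u\theta_u\le\frac p{p-1}A^{1-p}\sum_{t\in U}\nu_t=2^{-13}\sum_{t\in U}\nu_t.$$

The elements with $\theta_u>2^{-12}$ therefore carry at most half of $\sum_{u\in U}\nu_u$, which proves the claim. ∎

**Lemma 4.** Write $m=|F_u|$, $\phi_a=\phi_{u,a}$ and $\phi_a^*=\max_{a'\le a}\phi_{a'}$. Since $b_u\ge2\phi_0$ and $\phi_a>0$, Lemma 2 shows that the account after $a<2^{k+1}$ actions is at least $\phi_a^*-\sum_{i\le k}Y_{u,i}$. Put

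$$\Gamma_k=3R(2^k)+\sum_{i\le k}Y_{u,i}.$$

Suppose that $\Gamma_k\le\phi^*_{2^k-1}/2$ for every $k$ with $2^k\le m$. Each test in Step 2 for phase $k$ takes place at an age $a\ge2^k-1$, so the challenger passes every test. Its final account is at least $\phi_m^*/2\ge Ar/2\ge6r$, and $u$ succeeds.

By (1), (9) and Minkowski's inequality, $\|\Gamma_k\|_p\le16R(2^k)$. By Markov's inequality, the supposition fails with probability at most

$$32^pC^{p-1}\sum_{k:\,2^k\le m}\frac{2^k}{(\phi^*_{2^k-1})^p}\le2\cdot32^p\,\theta_u\le\frac12.$$

For the first inequality, the summand with $k=0$ is $\phi_0^{-p}$, and each summand with $k\ge1$ is at most $2\sum_{a=2^{k-1}}^{2^k-1}\phi_a^{-p}$. ∎

### 4.4 Proof of Theorem 2

Fix an integer $K\ge1$ and let $\gamma=2^{-7}$. The problem has a safe arm $0$ with loss $1/2$, and $K2^j$ risky arms at each level $j\ge0$. In each round, the environment makes at most one risky arm *active*. An active arm of level $j$ has loss $1/2-\gamma2^{-j}$, and all other risky arms have loss $1$. The learner observes only its own loss.

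**Property 1.** We use the following result.

**Lemma 5. (From Theorem 1 of Neu [19])** For two arms and horizon $N$, Exp3-IX has a tuning that depends only on $N$ and has the following guarantee. For every $\delta\in(0,1)$ and every adaptive environment, its regret is $O(\sqrt N\ln(2/\delta))$ with probability at least $1-\delta$.

An adaptive environment can set all remaining losses to zero once the regret exceeds a threshold. The same tail bound therefore holds for the largest prefix regret, whose $L^2$ norm is thus $O(\sqrt N)$.

Our black-box works in blocks $[2^k,2^{k+1})$, $k\ge0$. Let $h_k$ be the largest integer with $8K4^{h_k}\le2^k$. In block $k$, it probes each arm of level $j\le h_k$ exactly $2l_j$ times, where $l_j=h_k-j+1$. The probes are assigned to distinct, uniformly random rounds. If $h_k<0$, there are none. Otherwise their number is at most $8K2^{h_k}\le\min(2^k,\sqrt{8K2^k})$.

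A probed arm of level $j$ *passes* if it is active in at least $l_j$ of its probes. The *candidate* for the next block is a passing arm of lowest level. If no arm passes, and in block $0$, the candidate is arm $0$. In the rounds without probes, the black-box runs a fresh Exp3-IX with horizon $2^k$ on arm $0$ and the current candidate.

Let $X_k$ be the number of probes in block $k$ plus the largest prefix regret of Exp3-IX there. On every prefix of the block, the regret against arm $0$ and against the candidate is at most $X_k$. Also, $\|X_k\|_2=O(\sqrt{K2^k})$. Summing over blocks settles the comparator $0$.

Now fix a risky comparator $x$ of level $j$. Call block $k\ge1$ *prepared* if $x$ is active in at least $15/16$ of block $k-1$. We claim that, in a prepared block,

$$\Pr(\text{the candidate is not }x)\le4^{\,j-h_{k-1}}.\tag{15}$$

This is trivial if $j>h_{k-1}$. Otherwise, note that at least $l$ of $2l$ probes fall in a given set of density $\varphi$ with probability at most $\binom{2l}{l}\varphi^l\le(4\varphi)^l$. So $x$ fails to pass with probability at most $4^{-l_j}$. The activity densities $\varphi_{x'}$ of the other arms sum to at most $1/16$. Hence another arm of level at most $j$ passes with probability at most $\sum_{x'}(4\varphi_{x'})^{l_j}\le4^{-l_j}$. This proves (15).

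Let $X'_k=\gamma2^{k-j}$ if block $k$ is prepared and its candidate is not $x$, and let $X'_k=0$ otherwise. By (15) and $4^{-h_{k-1}}\le64K2^{-k}$, we have $\mathbb E(X_k')^2\le K2^k$. On any prefix of a prepared block, the regret against $x$ is at most $X_k+X_k'$.

For a given round $t$, let $k^*$ be the last unprepared block that starts by $t$. Block $0$ is unprepared and has one round. If $k^*\ge1$, the inactive rounds of block $k^*-1$ cost $x$ at least $2^{k^*-6}$ relative to arm $0$. Its active rounds through block $k^*$ gain at most $\gamma2^{k^*+1}=2^{k^*-6}$. So, up to any round of block $k^*$, the regret against $x$ is at most the regret against $0$. All later blocks up to $t$ are prepared. Consequently,

$$Z\le1+\sum_{k:\,2^k\le N}(X_k+X_k'),$$

and $\mathbb EZ^2\le c_0KN$ for a universal constant $c_0\ge1$. Taking $K=\lfloor C/c_0\rfloor\ge C/(2c_0)$ proves property 1.

**Property 2.** Let $c_1=\max(256,32c_0)$, and consider an algorithm as in the statement. We may assume $\varepsilon\le1$. Let $\tau^*$ attain the minimum defining $\varepsilon$.

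In the *null* environment no arm is ever active, so each risky play has regret $1/2$. The expected number of risky plays in $[1,\tau^*]$ is therefore at most $2\varepsilon\tau^*/c_1$.

Fix $j$ with $H_j<\infty$, let $\tau^{(j)}$ attain $H_j$, and put $\ell_j=\lceil2^jH_j\rceil$. Both $\tau^{(j)}$ and $\tau^*$ satisfy $H_j\le\rho(\tau)\le2^{-j}\tau$, so both are at least $\ell_j$. Thus $[1,\tau^*]$ contains at least $\tau^*/(2\ell_j)$ disjoint intervals of length $\ell_j$.

Take one such interval $L$ and an arm $x$ of level $j$. Let $\pi$ be the probability, in the null environment, that $x$ is not played in $L$. Change the environment by making $x$ active from the first round of $L$ onward. The feedback is unchanged until $x$ is next played, so $x$ is still avoided throughout $L$ with probability $\pi$.

While $x$ is active, it is the best arm in every round. On the interval of length $\tau^{(j)}$ that starts with $L$, which lies in $[T]$, the expected regret is therefore at least

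$$\pi\gamma2^{-j}\ell_j\ge\pi\gamma H_j.$$

This regret is at most $H_j/c_1$, so $\pi\le1/2$. Summing the null probabilities of playing each arm in each interval gives

$$\sum_{j:\,H_j<\infty}K2^j\frac{\tau^*}{4\ell_j}\le\frac{2\varepsilon\tau^*}{c_1}.$$

Since $8\varepsilon/c_1<1$, every $\ell_j$ is at least $2$, and hence $\ell_j\le2^{j+1}H_j$. It follows that $\sum_jK/H_j\le16\varepsilon/c_1$. Therefore $\Lambda(\rho)\le32c_0/c_1\le1$. ∎

### 4.5 Proof of Corollaries 1–4

**Corollary 1.** Take the largest $J$ with $C2^{pJ}\le\tau$, and set every $H_j$ to $C2^J/(1-2^{p-2})$. Summing the geometric series verifies (2). We have $C2^J\le R(\tau)$ and $\Delta_J\tau\le4C2^J$. Apply Theorem 1 with $j=J$. ∎

**Corollary 2.** We may assume $\varepsilon\le1$. Take $J=\lfloor\log_2(1/\varepsilon)\rfloor$ and the $H_j$ from (4), which are finite and nondecreasing for $j\le J$. The hypothesis gives $\sum_{j\le J}C/H_j\le\varepsilon\le2^{-J}$, which implies both parts of (2).

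If $\rho(\tau)>\tau$, there is nothing to prove. Otherwise, take the largest $j$ with $\rho(\tau)\le2^{-j}\tau$. Then $j\le J$, $H_j\le\rho(\tau)$ and $2^{-j}\tau<2\rho(\tau)$. Apply Theorem 1. ∎

**Corollary 3.** Put $\lambda=\kappa^2C$ and $\rho(\tau)=\sqrt{\lambda\tau}$. Then $\varepsilon=\sqrt{\lambda/\tau_2}$. Also, $H_j\asymp\sqrt{\lambda\max(\tau_1,4^j\lambda)}$ if $4^j\lambda\le\tau_2$, and $H_j=\infty$ otherwise. Hence $\Lambda(\rho)=0$ for $\lambda>\tau_2$, while for $\lambda\le\tau_2$,

$$\Lambda(\rho)\asymp\psi(\lambda):=\frac{C\sqrt{\tau_2}}{\lambda}\cdot\frac{\ln\big(e\max(1,\tau_1/\lambda)\big)}{\sqrt{\max(\tau_1,\lambda)}}.$$

The function $\lambda\psi(\lambda)$ is nonincreasing, and $\psi(\tau_2)\le1$. So $\psi(\lambda)=1$ has a unique root $\lambda^*\le\tau_2$. We have $\Lambda(\rho)\le1$ at a large constant multiple of $\lambda^*$, and $\Lambda(\rho)>1$ at a small one. Corollary 2 and Theorem 2 now give $\kappa^*\asymp\sqrt{\lambda^*/C}$.

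Note that $\psi(\tau_1)=Q^{-1/2}$. If $Q\le1$, then $(\lambda^*)^{3/2}=C\sqrt{\tau_2}$. If $Q\ge1$, then $v=\tau_1/\lambda^*\ge1$ solves $v\ln(ev)=\sqrt Q$. In that case $\ln(ev)\asymp\ln(eQ)$ and $\lambda^*/C=\sqrt{\tau_2/\tau_1}\,\ln(ev)$. These are the two stated expressions. ∎

**Corollary 4.** For convex losses in $[0,1]$, the polynomial-time algorithm of [18] has regret at most $d^{3.5}\sqrt N\,\mathrm{polylog}(N,d,1/\delta)$ at horizon $N$, with probability at least $1-\delta$. Padding with zero losses gives the same bound for each fixed prefix.

Take $\delta=(2N)^{-2}$, apply a union bound over the prefixes, and use $Z\le N$ on the failure event. This gives Assumption 2 for all $N\le\tau$, with $p=2$ and $C=d^7\,\mathrm{polylog}(d\tau)$.

If $C>\tau$, the claim is trivial. Otherwise, take the largest $J$ with $C4^J\le\tau$, and set every $H_j$ to $(J+1)C2^J$. Then (2) holds and $n\le\tau$. Theorem 1 with $j=J$ completes the proof. ∎

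## 5 Conclusions

Given a range of interval lengths, a static guarantee can be converted into a horizon-free interval guarantee even when the learner observes only its own loss. For square-root static regret, the condition $\Lambda(\rho)\le1$ describes what can be guaranteed, up to universal constants. For slower polynomial rates, a single interval length costs only a constant factor.

The results assume an oblivious environment and a moment bound on the static regret. We have not shown that a bound on its expectation alone suffices, nor determined the full trade-off between lengths when $p<2$. The constants are large and have not been optimized, and the algorithm has not been tested experimentally.
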